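# On the Number of Correlation Steps for Exact Sparse Recovery: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy algorithms for compressive sensing correlate a residual with all $N$ columns of the sensing matrix once per iteration. The known signal independent bounds on the number of such steps are linear in the sparsity $K$. We determine how many are really needed by an algorithm that may also read individual columns. Deterministic algorithms need $K$, so the known bounds for CoSaMP and subspace pursuit are essentially optimal among them. However, we give a randomized pursuit that needs only $O(\sqrt{K\ln N})$ correlation steps and $O(K)$ columns. It works for every matrix with $\delta_{3K}\le1/2$ and every $K$-sparse signal, and it is stable under noise. We then show that $\Omega(\sqrt K)$ steps are necessary even for Gaussian matrices and even if a constant fraction of the columns is read. When $N$ exceeds a fixed power of $K$, we prove the matching bound $\Omega(\min\{K,\sqrt{K\ln N}\})$.

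## 1. Introduction

Compressed sensing [1] seeks a vector $x\in\mathbb R^N$ with at most $K$ non-zero entries from measurements $y=Ax+e$, where $A\in\mathbb R^{m\times N}$, $m\ll N$, and $e$ is noise. Orthogonal matching pursuit (OMP), CoSaMP [3], subspace pursuit (SP) [4] and hard thresholding pursuit (HTP) share a common pattern. Each iteration applies $A^T$ once to the current residual, selects some columns, and solves a least squares problem on them. The first operation, which we call a *correlation step*, is the only one that involves the whole matrix. The usual hypothesis on $A$ is the restricted isometry property (RIP) [2].

**Definition 1.** The restricted isometry constant $\delta_K$ of $A$ is the least $\delta\ge0$ such that, for all $K$-sparse $z$,
$$(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2.\tag{1}$$

Under the RIP, the error can be reduced at a geometric rate [3, 4, 10]. The resulting iteration counts for exact recovery depend on the dynamic range of $x$, which is unbounded. This has motivated bounds that hold for all signals. Needell and Tropp [3] obtained $6(K+1)$ for CoSaMP. Bounds of order $K$ are also known for SP [4], HTP [5] and OMP [7, 8], and the bound remains at least $K$ for OMP with many selections per iteration [9]. Satpathi and Chakraborty [6] proved the bound $\lceil cK\rceil$ for CoSaMP when $\delta_{4K}<0.5$ and for SP when $\delta_{3K}<0.4859$, where $c>1$ tends to $1$ as the restricted isometry constant tends to $0$.

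These results leave open whether the linear growth belongs to the algorithms or to the problem. We answer this by counting the correlation steps of an *arbitrary* algorithm that may also read a limited number of columns.

* A randomized pursuit needs only $O(\sqrt{K\ln N})$ correlation steps and $O(K)$ columns (Theorem 1). Its hypothesis $\delta_{3K}\le1/2$ is implied by each of the two hypotheses in [6].
* Every deterministic algorithm needs $K$ steps, unless it reads almost the whole matrix (Theorem 2).
* Every randomized algorithm needs $\Omega(\sqrt K)$ steps on a Gaussian matrix, even if it reads a small constant fraction of the columns (Theorem 3).
* For polynomially large $N$, Theorem 1 is optimal including the logarithm. So is its trade-off between correlation steps and adaptive rounds (Theorem 4).

To our knowledge, Theorem 1 is the first signal independent bound of order $o(K)$ for general RIP matrices.

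Several ingredients come from earlier work. Our selection rule is the bulk criterion of Dörfler [11] from adaptive finite elements. Grouping entries by magnitude is the basis of the analyses in [3, 5, 7]. Hashing and dimension reduction have been used to accelerate the selection of atoms in [12, 13, 14]. Theorem 2 uses a resisting oracle in the manner of [15]. Theorems 3 and 4 use rotation invariance as in lower bounds for matrix-vector algorithms [16, 17]. The second moment identity in Lemma 4 appears, for binary signals, in Reeves, Xu and Zadik [18].

## 2. Notations, the access model and the proposed algorithm

We work over the reals in exact arithmetic, with $N\ge5K$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The columns of $A$ are $a_j$. The vector $z_J$ agrees with $z$ on $J$ and vanishes elsewhere, and $H_K$ keeps the $K$ entries of largest magnitude. Ties are always broken by index. A *standard Gaussian* array has independent $\mathcal N(0,1)$ entries, and $C$ denotes absolute constants.

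**Definition 2.** An algorithm is given $y$ and $K$, and accesses $A$ by *correlation steps* $w\mapsto A^Tw$ and *column reads* $j\mapsto a_j$. Queries may be adaptive, and all other (measurable) computation is free. A *round* is a batch of correlation steps submitted together. Budgets on queries apply to every run.

For OMP, CoSaMP, SP and HTP, the number of correlation steps is the number of iterations. CoSaMP reads up to $2K$ new columns in each.

We use three known facts. First, if $\delta_{3K}\le1/2$ and $|J|\le3K$, then for every $r\in\mathbb R^m$,
$$\|(A^Tr)_J\|^2\le\tfrac32\|r\|^2.\tag{2}$$
Second, if $\delta_{3K}\le1/2$, then iterative hard thresholding (IHT), $z^{k+1}=H_K(z^k+A^T(y-Az^k))$ with $K$-sparse $z^0$, satisfies [19, Theorem 6.18]
$$\|z^k-x\|\le(\sqrt3/2)^k\|z^0-x\|+17\|e\|.\tag{3}$$
The third is the *Gaussian embedding bound* [19, Chapter 9]. Fix $\nu$ subspaces of dimension at most $k$, and let $m\ge C\eta^{-2}(k+\ln\nu)$. With probability at least $0.99$, a matrix with $m$ rows and independent $\mathcal N(0,1/m)$ entries preserves all norms on these subspaces within a factor $1\pm\eta$.

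Given $r\ne0$, put $c=A^Tr$ and order the indices by decreasing $|c_j|$. The *bulk set* $\Gamma$ of $r$ is the shortest initial segment with $\|c_\Gamma\|\ge\|r\|/4$. We say that it exists only if it has at most $K$ elements. Its *threshold* is $\lambda=\min_{j\in\Gamma}|c_j|$ and its *width* is $d=\|r\|^2/\lambda^2$. By (2), $1\le|\Gamma|\le\frac32d$.

Table 1 gives a deterministic algorithm. Table 2 gives a randomized implementation of its "Identification" stage, which avoids the correlation step when the width is small.

**Table 1: Bulk pursuit**

> **Input:** $y$, $K$. Set $T^0=\emptyset$.
>
> **For** passes $n=0,1,2,\dots$
>
> * ***Estimate:*** Let $u^n$ minimize $\|y-Az\|$ over $\operatorname{supp}(z)\subseteq T^n$, and put $r^n=y-Au^n$. Stop if $r^n=0$.
> * ***Identification:*** Find the bulk set $\Gamma^n$ of $r^n$, with threshold $\lambda_n$ and width $d_n$. Stop if it does not exist or if $d_0+\dots+d_n>4608K$.
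> * ***Augment:*** Put $T^{n+1}=T^n\cup\Gamma^n$.
> * ***Update:*** If $|T^{n+1}|>2K$, *restart*: replace $T^{n+1}$ by the support of the 12th IHT iterate from $H_K(u^n)$. In either case, stop if the least squares residual $r^{n+1}$ on $T^{n+1}$ has $\|r^{n+1}\|^2>\frac{23}{24}\|r^n\|^2$.
>
> **Output:** $\hat x=H_K(u^n)$.

**Table 2: Screened identification with parameter $q\in[1,K]$**

> **Once:** Let $t=\lceil12q\ln(28000KN^2)\rceil$. Draw $\Phi\in\mathbb R^{t\times m}$ with independent $\mathcal N(0,1/t)$ entries. Form $\Psi=\Phi A$ by one round of $t$ correlation steps.
>
> **For each residual $r$:**
>
> 1. Put $\tilde c=\Psi^T\Phi r$ and $\Delta=\|r\|/\sqrt q$. List the indices with $|\tilde c_j|\ge2\Delta$ by decreasing $|\tilde c_j|$.
> 2. Read the listed columns in turn, computing $c_j=\langle a_j,r\rangle$ exactly. After each read, form the bulk set $\Gamma'$ and threshold $\lambda'$ using only the indices read in this call. Return $\Gamma'$ if it exists and $|\tilde c_j|+\Delta<\lambda'$ for all indices $j$ not read in this call.
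> 3. If the list is exhausted without a return, compute $A^Tr$ by a correlation step and use it to find the bulk set.

## 3. Proposed bounds on the number of correlation steps

### 3.1. Upper bound for bulk pursuit

The analysis starts from a relation between the residual and the *small* entries of $x$.

**Lemma 1.** *Let $\delta_{3K}\le1/2$ and $\|r^n\|>100\|e\|$. Then $\Gamma^n$ exists and*
$$\|r^n\|^2\le3\lambda_n\sum_{j:\,|x_j|\le8\lambda_n}|x_j|.\tag{4}$$
*Moreover, the set $T^{n+1}$ given by "Augment" and "Update" satisfies*
$$\|r^{n+1}\|^2\le\tfrac{23}{24}\|r^n\|^2.\tag{5}$$

*Proof.* See Appendix A. ∎

A single width can be of order $K$. The next proof shows that all the widths together are also of order $K$, whatever the dynamic range.

**Lemma 2.** *If $\delta_{3K}\le1/2$, bulk pursuit makes at most $7000K$ passes and $O(1)$ restarts, and $\|\hat x-x\|\le286\|e\|$.*

*Proof.* The passes that reach "Augment" have total width at most $4608K$, so their bulk sets have total size at most $6912K$. This bounds the number of passes. Each restart needs more than $K$ indices to be added since the previous restart or the start. Hence there are at most $6912$ restarts.

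Let $n$ be the last pass, and suppose that $\|r^n\|>100\|e\|$. The earlier passes did not stop, so they satisfy (5). Thus Lemma 1 applies to every pass $k\le n$.

For $i\in\mathbb Z$, consider the passes with $2^i\le\lambda_k<2^{i+1}$, and let $k_0$ be the first of them, if there is one. By (5) and then (4), their total width is at most
$$24\cdot4^{-i}\|r^{k_0}\|^2\le144\sum_{j:\,|x_j|<2^{i+4}}2^{-i}|x_j|.$$
For fixed $j$, the numbers $2^{-i}|x_j|$ that are below $16$ sum to less than $32$. Summing over $i$ gives
$$d_0+\dots+d_n\le144\cdot32K=4608K.$$
Together with Lemma 1, this shows that no stopping rule applies in pass $n$, a contradiction.

Hence $\|r^n\|\le100\|e\|$. Since $u^n-x$ is $3K$-sparse,
$$\|\hat x-x\|\le2\|u^n-x\|\le2\sqrt2\,\|r^n-e\|\le286\|e\|.\qquad∎$$

**Theorem 1.** *Let $\delta_{3K}\le1/2$ and $1\le q\le K$. Fix a $K$-sparse $x$ and a noise vector $e$. With probability at least $1-1/N$ over $\Phi$, bulk pursuit with screened identification*

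* *returns $\hat x$ with $\|\hat x-x\|\le286\|e\|$, so that $\hat x=x$ if $e=0$;*
* *reads $O(K)$ columns;*
* *makes $O(K/q)$ correlation steps, besides the $O(q\ln N)$ signal independent ones that form $\Psi$.*

*In particular, $O(\min\{K,\sqrt{K\ln N}\})$ correlation steps and $O(K)$ columns suffice.*

*Proof.* Let $r^0,r^1,\dots$ be the residuals of the deterministic algorithm in Table 1. They do not depend on $\Phi$. For fixed unit vectors $a,b$ and $0<s<1$, polarization and the $\chi^2$ tail bound give
$$\Pr\big(|\langle\Phi a,\Phi b\rangle-\langle a,b\rangle|>s\big)\le4e^{-ts^2/8}.$$
Take $s^2=2/(3q)$ and recall that $\|a_j\|^2\le3/2$. A union bound over $N$ columns and at most $7000K$ residuals shows that, with probability at least $1-1/N$,
$$|\tilde c_j-c_j|\le\Delta\quad\text{for all }j\text{ and all these residuals.}\tag{6}$$
Assume (6) from now on.

*Correctness.* If step 2 returns, every unread index has $|c_j|<\lambda'$, so $\Gamma'$ is the true bulk set. Step 3 is always correct. By induction, the screened algorithm follows exactly the trajectory of the deterministic one, and Lemma 2 applies.

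*Reads in any call.* Every listed index has $|c_j|\ge\Delta$. By (2) and $q\le K$, the list has at most $\frac32q$ elements.

*Calls in which the bulk set exists.* Suppose that $\lambda\ge3\Delta$. The indices with $|\tilde c_j|\ge\lambda-\Delta$ form an initial segment of the list that contains $\Gamma$. Once they are read, $\Gamma'=\Gamma$ and the test in step 2 succeeds. So step 3 is not reached, and every index read has $|c_j|\ge\lambda-2\Delta\ge\lambda/3$. If instead $\lambda<3\Delta$, every index read has $|c_j|\ge\Delta>\lambda/3$. In both cases (2) bounds the number of reads by $\frac{27}2d$. Step 3 is reached only if $\lambda<3\Delta$, that is, if $d>q/9$.

*Totals.* The widths of all passes but the last sum to at most $4608K$. Therefore step 3 is reached at most $9\cdot4608K/q+1$ times. For the same reason, the screening and the sets $\Gamma^n$ together require $O(K)$ reads. The restarts add $O(1)$ correlation steps and $O(K)$ reads.

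For the last assertion, take $q=\sqrt{K/\ln N}$ if $K\ge\ln N$. Otherwise use Table 1 without screening. Aborting a run that exceeds these counts makes them hold on every run. ∎

The same $\Phi$ can serve all passes because it only decides which columns are inspected, and on the event (6) it never influences a residual.

Note that the algorithm still makes up to $O(K)$ least squares updates. What is reduced is the number of applications of $A^T$. For a dense matrix the count hides no larger cost: the products with $\Psi$ take $O(KtN)$ operations in all, which is within the cost $O(tmN)$ of forming $\Psi$, and the updates take $O(mK^2)$. For a matrix with a fast transform, a product with $\Psi$ may cost more than one with $A^T$. Our constants are large and have not been optimized.

### 3.2. Lower bound for deterministic algorithms

From now on $e=0$.

**Theorem 2.** *Let $0<\delta<1$ and $m\ge C\delta^{-2}K\ln(N/K)$. Suppose that a deterministic algorithm reads fewer than $N-K$ columns and recovers every $K$-sparse $x$ for every $m\times N$ matrix with $\delta_{4K}\le\delta$. Then it makes at least $K$ correlation steps in the worst case.*

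*Proof.* Suppose that it makes $K-1$ steps $w_1,\dots,w_{K-1}$, adding dummy steps if necessary. We build $A$ during the run. A *fresh vector* is an independent $\mathcal N(0,I/m)$ vector, projected onto the orthogonal complement of the $w_i$ submitted so far. Put $\varepsilon=\delta/8$, draw a fresh $f_1$, and let $y=f_1$.

* When an unassigned column is read, assign a fresh vector to it.
* When $w_i$ is submitted, draw a fresh $f_{i+1}$ and assign $f_i-\varepsilon f_{i+1}$ to the first unassigned column, with index $\pi(i)$. Answer with the true inner products for assigned columns and with $0$ for the others.
* At the end, at least two columns are unassigned. Assign $f_K$ to one of them, with index $\pi(K)$, and fresh vectors to the rest.

Every column assigned after the answer to $w_i$ is orthogonal to $w_i$, so all answers are correct. By telescoping, $y=\sum_{i=1}^K\varepsilon^{i-1}a_{\pi(i)}$. Exchanging column $\pi(K)$ with another column assigned at the end changes the $K$-sparse solution, but changes neither the answers nor $\delta_{4K}$. The algorithm fails on one of these two instances. It remains to show that $\delta_{4K}\le\delta$ with positive probability.

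Let $F$ contain the $N$ fresh vectors in order of creation, and let $G$ contain the same vectors before projection. Write $G-F=W\Xi$, where $W$ is the Gram–Schmidt basis of the queries. The run depends only on the projected parts. Hence, conditionally on $F$, the entries of $\Xi$ are independent, and each is either zero or $\mathcal N(0,1/m)$. For a fixed unit vector $z$, the variable $m\|\Xi z\|^2$ is therefore stochastically dominated by $\chi^2_K$.

Take a union bound over $\frac12$-nets of the $5K$-sparse unit vectors, of total size at most $5^{5K}\binom N{5K}$. With probability at least $0.99$, we get $\|\Xi z\|\le\frac\delta{16}\|z\|$ for all $5K$-sparse $z$. Apply the Gaussian embedding bound to $G$ with $\eta=\delta/16$. Then, with positive probability, $F$ preserves the norms of $5K$-sparse vectors within $1\pm\delta/8$.

Finally, $A=FD$, where $D$ differs from a permutation matrix by at most $\varepsilon$ in norm and maps $4K$-sparse vectors to $5K$-sparse vectors. Since $(1\pm\delta/8)^4\in[1-\delta,1+\delta]$, we obtain $\delta_{4K}\le\delta$. ∎

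When $N\ge2K^2$, Theorem 2 applies to the first $K-1$ iterations of CoSaMP and SP started at zero. Thus the bound $\lceil cK\rceil$ of [6] has the right order, and the right leading constant as $\delta\to0$, among all deterministic algorithms.

### 3.3. Extension to randomized algorithms

We show that the square root in Theorem 1 is unavoidable. Let $v\in\mathbb R^n$ be a unit vector whose support $B$ is a uniformly random set of size $q$. We call $v$ *spherical* if it is uniform on the unit sphere of $\mathbb R^B$, and *flat* if its non-zero entries equal $q^{-1/2}$.

**Lemma 3.** *Let $v$ be spherical with $q=16t$, and let $G\in\mathbb R^{t\times n}$ be an independent standard Gaussian matrix. A player sees $(G,Gv)$ and adaptively inspects at most $n/256$ entries of $v$. The probability that it finds $q/2$ non-zero entries is at most $e^{-3t}$.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *Let $A$ have independent $\mathcal N(0,1/m)$ entries, with $m$ arbitrary and $N\ge300(M+K)$. Suppose that an algorithm reads at most $M$ columns, makes at most $t\ge1$ correlation steps, and recovers each fixed $K$-sparse $x$ with probability at least $1/2$ over $A$ and its own randomness. Then $16t(t+1)>K$.*

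*Proof.* Rescale $A$ to be standard Gaussian. Put $q=16t$ and $L=t+1$, and suppose that $Lq\le K$. Take uniformly random disjoint $q$-sets $B_1,\dots,B_L$ and independent uniform unit vectors $v_b$ on them. Let $x=\sum_b\varepsilon^bv_b$, where $\varepsilon\le1/2$ will be chosen small.

Fix the algorithm's randomness. We may assume that its output is $K$-sparse and that it ends by reading the support of the output. It then reads at most $M+K$ columns. We help it in two ways. With each column $a_j$ read, we reveal $x_j$. When the $s$-th correlation step is submitted, we *open* level $s$ by revealing $v_s$ and the columns in $B_s$.

The game ends in a *breach* as soon as $q/2$ indices of some unopened $B_b$ have been read. Level $L$ is never opened, so recovery implies a breach.

*The conditional law.* Let $U$ be the set of unrevealed columns, and let $\Pi$ project onto the orthogonal complement of the queries answered so far. Put $\omega=x_U/\|x_U\|$ and $z=A\omega$. Since $\|x\|$ is a constant, both $\|x_U\|$ and $z$ can be computed from what has been revealed.

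Given $x$, all observations are adaptively chosen linear functionals of $A$. So, given $x$ and the past, $\Pi A_U$ is standard Gaussian on the range of $\Pi$, conditioned on $\Pi A_U\omega=\Pi z$. The part $(I-\Pi)A$ is already known. Starting from $y\sim\mathcal N(0,\|x\|^2I)$, the game can therefore be generated as follows.

(i) On a read of $j\in U$, draw $\Pi a_j\sim\mathcal N(\omega_j\Pi z,(1-\omega_j^2)\Pi)$.

(ii) On the $s$-th correlation step, put $U'=U\setminus B_s$, define $\omega'$ and $z'$ accordingly, and let $\rho=\|x_{U'}\|/\|x_U\|$. First draw
$$\Pi z'\sim\mathcal N(\rho\Pi z,(1-\rho^2)\Pi).\tag{7}$$
Next draw the columns in $U\cap B_s$, conditioned on $Ax_{U\cap B_s}=\|x_U\|z-\|x_{U'}\|z'$. Finally, if the query supplies a new unit direction $w$ in the range of $\Pi$, draw $w^TA_{U'}$ as a standard Gaussian row conditioned on having inner product $\langle w,z'\rangle$ with $\omega'$.

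*A modified game.* Replace (7) by $\mathcal N(0,\Pi)$. Let $\mu$ be the smallest non-zero magnitude among the entries of the $v_b$. In the original game, before a breach, $\rho\le2\varepsilon/\mu$ and $\|z\|\le\|A\|$. The laws of $\mu$ and $\|A\|$ do not depend on $\varepsilon$ or on the algorithm. Couple the two games step by step. By dominated convergence, we can fix $\varepsilon$ so that their total variation distance is at most $0.1$.

In the modified game $\langle w,z'\rangle$ is standard Gaussian, so the row $w^TA_{U'}$ is an unconditioned standard Gaussian. We may draw it first, as the restriction to $U'$ of the $s$-th row $g_s$ of an independent standard Gaussian matrix $G\in\mathbb R^{t\times N}$. We then set $\langle w,z'\rangle=\langle g_s,\omega'\rangle$. This number can be computed from $G$, $Gx$ and the revealed entries of $x$.

Consequently, while level $b$ is unopened, the modified game can be run by a player who knows $G$, $Gv_b$ and all the other $v_a$, and who inspects $v_b$ only at the indices read. Given the other levels, $v_b$ is spherical on $n\ge N-K\ge256(M+K)$ indices. By Lemma 3 and a union bound, a breach in the original game has probability at most $(t+1)e^{-3t}+0.1<1/2$. This contradicts the assumed success probability. ∎

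### 3.4. A matching bound and the trade-off with rounds

Theorems 1 and 3 differ by a factor $\sqrt{\ln N}$. To gain this factor we use levels of size about $t/\ln N$ instead of $t$. We link them so that each level acts as noise that hides the preceding one.

**Lemma 4.** *Let $f,f'\in\mathbb R^t$ and $X\in\mathbb R^{t\times n}$ be standard Gaussian, independent of each other and of $v$. For $0\le\varepsilon<1$ and $\gamma=\sqrt{1-\varepsilon^2}$, put*
$$G=X(I-vv^T)+(\gamma f-\varepsilon f')v^T.$$
*Suppose either that $v$ is flat, $\varepsilon>0$ and $\kappa=\varepsilon^{-2t/q}$, or that $v$ is spherical, $q=4t$ and $\kappa=2$. Assume that $\xi:=3\kappa q^2/n\le3$. Then:*

*(a) the law of $(f,G)$ is within total variation distance $\sqrt\xi$ of the standard Gaussian law;*

*(b) any set of at most $M'$ indices computed from $(f,G)$ and independent randomness meets $B$ with probability at most $\sqrt{M'\xi}$.*

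*Proof.* See Appendix C. ∎

**Theorem 4.** *Let $0<\delta<1$, $m\ge C\delta^{-2}K\ln N$, $M\ge K$ and $\Lambda:=\ln\big(N/(K^4M)\big)\ge12$. Suppose that an algorithm reads at most $M$ columns and makes at most $t$ correlation steps in at most $R$ rounds, where $1\le R\le t\le K/8$. Suppose also that it recovers $x$ with probability at least $1/2$, for every $m\times N$ matrix with $\delta_{4K}\le\delta$ and every $K$-sparse $x$. Then*
$$Rt>\frac{K\Lambda}{16\ln(8/\delta)}.$$

*Proof.* Put $\varepsilon=\delta/8$, $\gamma=\sqrt{1-\varepsilon^2}$ and $q=\lceil4t\ln(1/\varepsilon)/\Lambda\rceil$. It suffices to prove $Rq>K/2$. Indeed, this forces $q>4$, hence $q\le8t\ln(1/\varepsilon)/\Lambda$, and the claim follows. Suppose therefore that $Rq\le K/2$, and put $L=R+1\le K$.

*The instance.* Form $L$ disjoint groups of $n=\lfloor N/L\rfloor$ columns, called levels. Leftover columns are independent standard Gaussian vectors and are given to the algorithm. Take independent $v_1,\dots,v_L\in\mathbb R^n$, with supports $B_b$ of sizes $q_b$. For $b<L$, $v_b$ is flat with $q_b=q$. The vector $v_L$ is spherical with $q_L=4t$. Thus $\sum_bq_b\le K$.

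Take independent standard Gaussian $f_b\in\mathbb R^m$ and $X_b\in\mathbb R^{m\times n}$. Let the columns of level $b$ be
$$A_b=X_b(I-v_bv_b^T)+u_bv_b^T,\qquad u_b=\gamma f_b-\varepsilon f_{b+1}\ \ (b<L),\qquad u_L=f_L.\tag{8}$$
Put $y=f_1$. Since $A_bv_b=u_b$ and $f_b=(u_b+\varepsilon f_{b+1})/\gamma$ for $b<L$, we have $y=Ax$ for a $K$-sparse $x$ whose part on each level $b$ is a positive multiple of $v_b$.

Given the $v_b$, the rows of $A$ are independent $\mathcal N(0,\Sigma)$ vectors. The covariance matrix of one coordinate of $(u_1,\dots,u_L)$ is tridiagonal, with unit diagonal and off-diagonal entries of magnitude at most $\varepsilon$. Hence $\|\Sigma-I\|\le2\varepsilon$. Apply the Gaussian embedding bound with $\eta=\delta/8$ to the images under $\Sigma^{1/2}$ of the coordinate subspaces of dimension $4K$. It shows that $A/\sqrt m$ has $\delta_{4K}\le\delta$ with probability at least $0.99$. We suppress the factor $1/\sqrt m$.

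Fix the algorithm's randomness so that it succeeds with probability at least $0.49$. As before, let it end by reading the support of its output, for a total of at most $M'=2M$ reads. Declare level $s$ *open* once round $s$ is submitted. A *hit* is a read of an index of $B_b$ while level $b$ is unopened. Level $L$ never opens, so success implies a hit.

*Simulation with $t$ rows.* Call the $f_b$ and the columns of the $X_b$ *primitive* vectors. To each primitive $g$ attach an independent standard Gaussian $\hat g\in\mathbb R^t$. Let $w_1,w_2,\dots$ be the Gram–Schmidt basis of the queries. By rotation invariance, the primitives may be sampled gradually:

* When $w_i$ appears, set $\langle w_i,g\rangle=\hat g_i$ for each primitive $g$ not yet exposed.
* To *expose* $g$, complete it with a fresh standard Gaussian vector in the orthogonal complement of the current $w_i$.

Expose $f_1$ at the start. In round $s$, first process the new directions, and then expose $f_{s+1}$ and the remaining columns of $X_s$. This determines $A_s$. If a column $j\notin B_b$ of an unopened level $b$ is read, expose the corresponding column of $X_b$, which equals that column of $A_b$.

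Let $G_b\in\mathbb R^{t\times n}$ be given by (8) with $\hat X_b,\hat f_b,\hat f_{b+1}$ in place of $X_b,f_b,f_{b+1}$. Until the first hit, an unread column $j$ of an unopened level $b$ has inner product $(G_b)_{ij}$ with each $w_i$. Reading it, when this is not a hit, returns $\sum_i(G_b)_{ij}w_i$ plus a fresh orthogonal Gaussian vector.

Define a simulation that uses these two rules whether or not a hit has occurred, and that halts on opening a level that was hit. It agrees with the real game up to the first hit, so the probability of a hit is the same. While level $b$ is unopened, the simulation uses only
$$(\hat f_b,G_b),\qquad G_{b+1},\dots,G_L,\qquad(v_a,\hat X_a,\hat f_a)_{a<b},\tag{9}$$
and fresh randomness.

*Hits are unlikely.* Let $\xi_b$ be the parameter of Lemma 4 for level $b$, where level $L$ uses that lemma with $\varepsilon=0$. Our choice of $q$ gives $\kappa\le e^{\Lambda/2}$ at every level, and $n\ge N/(2K)$. Hence
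$$\xi_b\le6e^{\Lambda/2}Kq_b^2/N\le3.$$

We claim that $Y_b=(\hat f_b,G_b,\dots,G_L)$ is within total variation distance $\sum_{a\ge b}\sqrt{\xi_a}$ of a standard Gaussian array. For $b=L$ this is Lemma 4(a). For $b<L$, $Y_b$ is a function of $Y_{b+1}$ and of the independent triple $(v_b,\hat X_b,\hat f_b)$. Replace $Y_{b+1}$ by a standard Gaussian array, which costs $\sum_{a>b}\sqrt{\xi_a}$ by induction. Then $G_{b+1},\dots,G_L$ become independent of $(v_b,\hat f_b,G_b)$, and Lemma 4(a) proves the claim.

After the same replacement, everything in (9) other than $(\hat f_b,G_b)$ is independent of $(v_b,\hat f_b,G_b)$. By Lemma 4(b), level $b$ is hit with probability at most $\sum_{a>b}\sqrt{\xi_a}+\sqrt{M'\xi_b}$. Summing over $b$, the probability of a hit is at most
$$(L+\sqrt{2M})\sum_b\sqrt{\xi_b}\le2\sqrt{KM}\cdot K\sqrt{6e^{\Lambda/2}K/N}=\sqrt{24}\,e^{-\Lambda/4}<\tfrac14.$$
This contradicts the success probability $0.49$. ∎

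To compare with Theorem 1, take $\delta=1/2$, $M=CK$ and $N\ge K^6$, with $K$ large and $m\ge CK\ln N$. Then $\Lambda$ is of order $\ln N$. Theorem 1 and Theorem 4 with $R=t$ show that the optimal number of correlation steps is
$$\Theta\big(\min\{K,\sqrt{K\ln N}\}\big).$$
The same holds for any larger polynomial column budget, provided that $N\ge(K^4M)^2$. More generally, with a total of $t$ correlation steps, where $C\sqrt{K\ln N}\le t\le K/8$, the optimal number of rounds is $\Theta(K\ln N/t)$. For smaller $N$, down to $N=300(M+K)$, Theorems 1 and 3 determine the optimal number of steps up to a factor $O(\sqrt{\ln N})$. We leave that factor open.

## Appendix A. Proof of Lemma 1

Drop the index $n$, and put $S=\operatorname{supp}(x)$ and $c=A^Tr$. Since $|T|\le2K$,
$$\|x_{S\setminus T}\|\le\|x-u\|\le\sqrt2\,\|r-e\|\le\tfrac32\|r\|.\tag{A.1}$$
The residual is orthogonal to the columns in $T$. Thus $\|r\|^2=\langle r,y\rangle=\langle c,x_{S\setminus T}\rangle+\langle r,e\rangle$, and
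$$0.99\|r\|^2\le\sum_{j\in S\setminus T}|x_j||c_j|.\tag{A.2}$$
By (A.1) and Cauchy–Schwarz, $\|c_S\|\ge0.66\|r\|$. So the bulk set exists.

Split the sum in (A.2) into three parts.

* The indices with $|c_j|>\lambda$ lie in a proper initial segment of $\Gamma$, on which $c$ has norm below $\|r\|/4$. By (A.1), they contribute at most $\frac38\|r\|^2$.
* The indices with $|c_j|\le\lambda$ and $|x_j|>8\lambda$ contribute at most $\frac18\|x_{S\setminus T}\|^2\le\frac9{32}\|r\|^2$.
* The remaining indices contribute at most $\lambda\sum_{|x_j|\le8\lambda}|x_j|$.

Since $0.99-\frac38-\frac9{32}>\frac13$, we obtain (4).

If there is no restart, then $u+\frac23c_\Gamma$ is supported on $T\cup\Gamma$. Hence
$$\|r^{n+1}\|^2\le\|r-\tfrac23Ac_\Gamma\|^2\le\|r\|^2-\tfrac23\|c_\Gamma\|^2\le\tfrac{23}{24}\|r\|^2.$$
If there is a restart, (A.1) gives $\|H_K(u)-x\|\le3\|r\|$. By (3),
$$\|r^{n+1}\|\le\|y-Az^{12}\|\le\sqrt{3/2}\,\big(3(3/4)^6\|r\|+17\|e\|\big)+\|e\|<0.88\|r\|.$$
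This proves (5) in both cases. ∎

## Appendix B. Proof of Lemma 3

Fix the player's randomness, and put $p=q/2=8t$ and $Y=Gv$. For a $p$-subset $I\subset B$, let $\mathcal E_I$ be the event that the first $p$ non-zero entries found are those in $I$. These events are disjoint, and $\mathcal E_I$ is determined by $(G,Y,B,v_I)$.

Put $J=B\setminus I$. Given $(G,B,v_I)$, the vector $v_J$ is uniform on a sphere in $\mathbb R^p$. A $t$-dimensional projection of a uniform unit vector in $\mathbb R^p$ has density at most $(p/2\pi)^{t/2}$ when $p\ge t+2$. So the conditional density of $Y$ is at most
$$\beta_I=(p/2\pi)^{t/2}\,\|v_J\|^{-t}\det(G_JG_J^T)^{-1/2}.$$
Here $\|v_J\|^2$ has the $\mathrm{Beta}(p/2,p/2)$ law. The determinant is independent of it and is distributed as a product of independent variables $\chi^2_p,\dots,\chi^2_{p-t+1}$. Therefore, for fixed $B$ and $I$,
$$\mathbb E\beta_I^2=\prod_{i=1}^t\frac1{2\pi}\cdot\frac{p-i}{p/2-i}\cdot\frac p{p-i-1}\le\Big(\frac{3\cdot2}{2\pi}\Big)^t\le1.$$

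Let $V\le(2\pi eq/t)^{t/2}\le17^t$ be the volume of the ball of radius $\sqrt q$ in $\mathbb R^t$. Consider a reference experiment, with expectation $\mathbb E_0$, in which $Y$ is instead uniform on this ball and independent of $(G,v)$. There, the number of non-zero entries found is dominated by a hypergeometric variable. So the player succeeds with probability at most $\binom qp256^{-p}\le2^{-3q}$. By the density bound and Cauchy–Schwarz,
$$\Pr(\text{success},\ \|Y\|^2\le q)\le V\,\mathbb E_0\sum_I\beta_I\mathbf 1_{\mathcal E_I}\le V\,(2^q)^{1/2}(2^{-3q})^{1/2}\le(17\cdot2^{-16})^t.$$
In the real experiment $Y$ is standard Gaussian, so $\Pr(\|Y\|^2>q)\le2^{t/2}e^{-q/4}=(\sqrt2e^{-4})^t$. The two bounds add up to at most $e^{-3t}$. ∎

## Appendix C. Proof of Lemma 4

Let $P$ be the law of $(f,G)$ and let $Q$ be the standard Gaussian law. Assume first that $\varepsilon>0$.

Given $v$, the pairs $(f_i,(Gv)_i)$ are standard bivariate normal with correlation $\gamma$. By Mehler's formula, the density of $(f,G)$ with respect to $Q$ is
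$$\ell_v=\prod_{i=1}^t\sum_{j\ge0}\gamma^jh_j(f_i)\,h_j((Gv)_i),$$
where the $h_j$ are the orthonormal Hermite polynomials. Let $v'$ be an independent copy of $v$ with support $B'$, and put $\rho=\langle v,v'\rangle$ and $k=|B\cap B'|$. Hermite orthogonality gives
$$\mathbb E_Q\,\ell_v\ell_{v'}=\Big(\sum_{j\ge0}\gamma^{2j}\rho^j\Big)^t=(1-\gamma^2\rho)^{-t}.$$

We claim that
$$\mathbb E\big[(1-\gamma^2\rho)^{-t}\mid k\big]\le\kappa^k.\tag{C.1}$$
In the flat case $\rho=k/q\in[0,1]$. Bernoulli's inequality gives $1-\gamma^2\rho\ge\varepsilon^{2\rho}$, which proves (C.1).

In the spherical case, $\rho$ is distributed as $\|v_{B\cap B'}\|$ times an independent coordinate of a uniform unit vector in $\mathbb R^q$. Its odd moments vanish, and its even moments are $\mathbb E[\rho^{2j}\mid k]=(\frac k2)_j(\frac12)_j/(\frac q2)_j^2$, where $(\cdot)_j$ is the rising factorial. Put $k'=\min\{k,t\}$. The binomial series and Gauss's summation formula give
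$$\mathbb E\big[(1-\gamma^2\rho)^{-t}\mid k\big]\le\sum_{j\ge0}\frac{(\frac t2)_j(\frac{t+1}2)_j(\frac k2)_j}{j!\,(\frac q2)_j^2}\le\sum_{j\ge0}\frac{(\frac t2)_j(k')_j}{j!\,(\frac q2)_j}=\prod_{i=1}^{k'}\frac{q-2i}{q-t-2i}\le2^k.$$
The second inequality holds because the smaller of $\frac{t+1}2$ and $\frac k2$ is at most $k'$, and the larger is at most $\frac q2$. The last uses $q=4t$. This proves (C.1).

Put $\alpha=\kappa q^2/n\le1$. Since $\Pr(k=j)\le(q^2/n)^j/j!$, (C.1) yields
$$\mathbb E\big[k(1-\gamma^2\rho)^{-t}\big]\le\alpha e^\alpha\le\xi.$$
The left side equals $\sum_j\|\mathbb E_v[\ell_v\mathbf 1_{j\in B}]\|^2_{L^2(Q)}$. It also bounds $\|\mathbb E_v\ell_v-1\|^2_{L^2(Q)}=\mathbb E(1-\gamma^2\rho)^{-t}-1$, because $\rho=0$ when $k=0$. By Cauchy–Schwarz, all bounded measurable functions $\varphi,\varphi_1,\dots,\varphi_n$ of $(f,G)$ satisfy
$$|\mathbb E_P\varphi-\mathbb E_Q\varphi|\le\sqrt\xi\,\|\varphi\|_{L^2(Q)},\qquad\Big|\mathbb E\sum_{j\in B}\varphi_j(f,G)\Big|\le\sqrt\xi\,\Big(\sum_j\|\varphi_j\|_{L^2(Q)}^2\Big)^{1/2}.\tag{C.2}$$

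In the spherical case $\xi$ does not depend on $\varepsilon$, and $G$ is continuous in $\varepsilon$. So (C.2) also holds at $\varepsilon=0$ for bounded continuous functions. It extends to bounded measurable functions by approximation in $L^2(P+Q)$.

Taking $\varphi$ to be an indicator gives (a). For (b), fix the independent randomness and let $\varphi_j$ indicate that $j$ is selected. Then $\sum_j\|\varphi_j\|^2_{L^2(Q)}\le M'$. ∎
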